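# An Elementary Proof of Asymptotic Normality for the Estimated Prediction Error of Support Vector Machine Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Zhang and Cai (2008) based confidence intervals for the prediction error of a support vector machine (SVM) on the asymptotic normality of its training error. Their proof relies on the uniform central limit theorem for Vapnik–Chervonenkis (VC) classes and on the theory of convex random processes. We give a self-contained proof that uses neither. Observations near the decision boundary affect the fit only through their labels and one sum, and the misclassified observations give that sum a bounded density. The former can therefore be treated as a test sample. The proof also justifies centering at the expected prediction error, corrects the published expansion for slowly vanishing penalties, and extends to cross-validation and perturbation-resampling.

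**Keywords:** asymptotic normality, cross-validation, hinge loss, prediction error, support vector machine

## 1. Introduction

The accuracy of an SVM classifier is often estimated from the data that trained it, and an interval around the estimate requires its sampling distribution. Jiang, Zhang and Cai (2008), hereafter JZC, derived this distribution. Their main result, Theorem 2, represents the centered training error as a sum of independent terms. Their results on cross-validation and resampling build on it.

The established proof has two parts, as in the related work of Tian et al. (2007). First, the fitted parameter is linearized by a convexity argument (Pollard, 1991; Hjort and Pollard, 1993; Koo et al., 2008). Second, the dependence between that parameter and the discontinuous classification loss is removed by the Donsker theorem for VC classes, which rests on entropy bounds, symmetrization and chaining (van der Vaart and Wellner, 1996). Later work replaces the second part by stability assumptions, for cross-validation (Austern and Zhou, 2020; Bayle et al., 2020) and for the training error (Iyengar et al., 2024). Such assumptions would still have to be verified for the hinge and classification losses.

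In this article, we replace both parts by short direct arguments, summarized in Table 1. The main observation is that the hinge loss is linear where the classification loss jumps. Because of this, no maximal inequality is needed.

| Step | JZC | This article |
|---|---|---|
| Consistency | Convexity lemma, uniform law of large numbers | No separate step |
| Linearizing the fit | Basic Corollary of Hjort and Pollard | Subgradient inequality at finitely many points |
| Reusing the training data | Donsker theorem for VC classes | A density bound and Fubini's theorem |
| Centering at the expected error | Not justified at the $n^{-1/2}$ scale | The same subgradient inequality |

Table 1: Ingredients of the two proofs, apart from moment bounds and the classical central limit theorem.

Several ideas are borrowed. That a sum of random records hides some of its terms is the principle of noiseless privacy (Duan, 2009; Bhaskar et al., 2011). Chaudhuri et al. (2011) hide the data by adding a random linear term to the objective. Dwork et al. (2015) use bounded density ratios to pass from fresh to reused data. We have not seen these ideas used to prove a theorem of the present kind. Testing a monotone map at fixed points goes back to Minty (1962), and subgradient methods for convex M-estimation appear in Niemiro (1992) and Brunel (2025).

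## 2. SVM Classifiers and Their Prediction Error

This section fixes the notation and defines the estimators.

### 2.1 Notation and the SVM Classifier

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^q\times\{-1,1\}$. Put $Z=Y(X',1)'$, $\theta=(w',b)'$ and $J\theta=(w',0)'$. The hinge risk and its penalized sample version are

$$Q(\theta)=E(1-\theta'Z)_+,\qquad \hat Q_n(\theta)=\frac1n\sum_{i=1}^n(1-\theta'Z_i)_++\lambda_n|w|^2, \tag{1}$$

where $0\le\lambda_n\to0$. A subgradient of the hinge loss is $m_\theta(z)=-zI(\theta'z<1)$.

The estimator $\hat\theta$ minimizes $\hat Q_n$ over a compact set $\Theta$. JZC treat it as unique. In case of ties we take the lexicographically first minimizer, although any measurable rule that depends only on the set of minimizers would serve.

We write $\nu_nf=n^{-1/2}\sum_i\{f(Z_i)-Ef(Z)\}$. For a nonrandom $f$,

$$E|\nu_nf|^2\le E|f(Z)|^2. \tag{2}$$

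The letter $C$ denotes constants that do not depend on $n$, and $P(S)$ abbreviates $P(Z\in S)$.

### 2.2 Estimators of the Prediction Error

The absolute loss is $\ell_\theta(Z)=|Y-\operatorname{sign}(w'X+b)|=1-\operatorname{sign}(\theta'Z)$, with mean $d(\theta)$. The target is $D_0=Ed(\hat\theta)$, which depends on $n$. The training error and the $K$-fold cross-validated error are

$$\hat D=\frac1n\sum_{i=1}^n\ell_{\hat\theta}(Z_i),\qquad \hat{\mathcal D}=\frac1K\sum_{k=1}^K\frac1{n_k}\sum_{i\in I_k}\ell_{\hat\theta_{(-k)}}(Z_i).$$

Here $K\ge2$ is fixed, and the folds $I_k$ are chosen independently of the data, with sizes $n_k\sim n/K$. The fit $\hat\theta_{(-k)}$ omits $I_k$ and uses a penalty $\lambda_n+o(n^{-1/2})$. This covers both keeping $\lambda_n$ and using a fixed SVM cost parameter.

## 3. Large Sample Inference for the Prediction Error

This section gives the conditions and describes the results. The formal statements and proofs are in the appendices.

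### 3.1 Regularity Conditions

- **(C1)** $X$ has a density, and $E|X|^2<\infty$.
- **(C2)** $Q$ is minimized at an interior point $\theta_0$ of $\Theta$. At $\theta_0$, $Q$ has an invertible Hessian $H$ and $d$ has a derivative $\dot d$, a row vector.
- **(C3)** Either $\lambda_n=O(n^{-1/2})$, or these two derivatives exist near $\theta_0$ and are continuous at $\theta_0$.

JZC assume finite second moments and a smooth distribution of $X$, which they take to have a density (see their Appendix A). We use only (C1). Their statement contains $H^{-1}$ and $\dot d$, and their proof treats $\theta_0$ as interior, so (C2) makes explicit what they presuppose. Condition (C3) is a restriction only when $\sqrt n\lambda_n$ is unbounded, where their statement needs a correction in any case. Section 4 illustrates the last two points.

### 3.2 Distribution of the Point Estimators

Let $W=\sqrt n(\hat D-D_0)$, and define the mean zero function

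$$\zeta=\ell_{\theta_0}-d(\theta_0)-\dot dH^{-1}m_{\theta_0},\qquad \sigma^2=E\zeta(Z)^2. \tag{3}$$

The summands used by JZC are

$$\eta_i=\ell_{\theta_0}(Z_i)-D_0-\dot dH^{-1}\{m_{\theta_0}(Z_i)+2\lambda_nJ\theta_0\}=\zeta(Z_i)+\beta_n, \tag{4}$$

where $\beta_n=d(\theta_0)-D_0-2\lambda_n\dot dH^{-1}J\theta_0$ is their mean.

**Theorem 2** of Appendix B shows that $W=\nu_n\zeta+o_p(1)$, so that $W$ is asymptotically $N(0,\sigma^2)$. It also gives the published form $W=n^{-1/2}\sum_i\eta_i+o_p(1)$ whenever $\lambda_n=O(n^{-1/2})$, and says exactly when that form holds for larger penalties. The proof starts from

$$W=\nu_n\ell_{\hat\theta}+\sqrt n\{d(\hat\theta)-Ed(\hat\theta)\}, \tag{5}$$

where $\nu_n\ell_{\hat\theta}$ is the value of $\theta\mapsto\nu_n\ell_\theta$ at $\hat\theta$. **Theorem 1** of Appendix A handles the second term, and Lemma 2 handles the first. **Theorem 3** of Appendix C shows that $\mathcal W=\sqrt n(\hat{\mathcal D}-D_0)$ has the same expansion.

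### 3.3 Perturbation-Resampling

Let $G_1,\dots,G_n$ be independent copies of a positive variable $G$ with mean and variance one, independent of the data. Let $\theta^*$ minimize $\sum_iG_i\{(1-\theta'Z_i)_++\lambda_n|w|^2\}$ over $\Theta$, and put

$$W^*=n^{-1/2}\sum_{i=1}^nG_i\{\ell_{\theta^*}(Z_i)-\hat D\}.$$

**Theorem 4** of Appendix D shows that the conditional law of $W^*$ also tends to $N(0,\sigma^2)$. This justifies the intervals proposed by JZC.

## 4. Examples

Two examples with $q=1$ explain the form of our statement. They are not used in the proofs. Let $f_y$ be the joint density of $X$ and $Y=y$, assumed continuous. For $w\ne0$, put $x_y=(y-b)/w$. Direct differentiation gives

$$\nabla^2Q(\theta)=|w|^{-1}\sum_{y=\pm1}f_y(x_y)\,(x_y,1)'(x_y,1).$$

In both examples $P(Y=1\mid X)$ is logistic, and the $f_y$ are smooth and positive almost everywhere. The identifiability condition of JZC, their (12), then holds because an affine function is determined by its values at $x_1$ and $x_{-1}$.

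### 4.1 Example with a Singular Hessian

Let $Y$ be a fair sign. Let $V=YX$ be independent of $Y$, with density proportional to $(v^2-1)^2e^{-(v-\mu)^2/2}$. The quantity $E\{VI(V<1)\}$ is negative at $\mu=0$ and positive for large $\mu$. Choose $\mu$ to make it zero. Then $\theta_0=(1,0)'$ and $H=0$. Thus the invertibility of $H$, which JZC infer from strict convexity, has to be read as a hypothesis.

### 4.2 Example with a Slowly Vanishing Penalty

Let $P(Y=1)=2/3$ and $X\mid Y\sim N(3Y,1)$. Then $Q$ is coercive, and on $\{w\ne0\}$ it is analytic with positive definite Hessian. Also $Q(1,0)<0.01$, while $Q(0,b)$ has minimum $2/3$, attained only at $b=1$.

Let $\vartheta_\lambda$ minimize $Q+\lambda w^2$ over $\mathbb R^2$. Its slope is nonzero, since otherwise it would also minimize $Q$. By the implicit function theorem, $\gamma(\lambda)=d(\vartheta_\lambda)$ is analytic on $[0,\infty)$. We have $\gamma(0)\le2Q(\theta_0)<0.02$. As $\lambda\to\infty$, we have $\vartheta_\lambda\to(0,1)'$ and $\gamma(\lambda)\to2/3$.

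Being bounded and nonconstant, $\gamma$ is not affine. Hence $\gamma(0)+\lambda\dot\gamma(0)-\gamma(\lambda)\sim c\lambda^k$ as $\lambda\to0$, for some $c\ne0$ and $k\ge2$. By (7) and (13) below, this difference at $\lambda_n$ equals $\beta_n+o(n^{-1/2})$. For $\lambda_n=1/\log n$ we get $\sqrt n|\beta_n|\to\infty$. So the published expansion fails under $\lambda_n\to0$ alone, unless the $\eta_i$ are centered.

## 5. Discussion

We have derived the limit law of the SVM training error without bounding the complexity of the class of classifiers. The argument uses the linear piece of the hinge loss and the density of the inputs in its place. It controls the error only at the fitted parameter, which is all that the theorem requires.

JZC remark that their argument carries over to finite-dimensional feature maps. Ours carries over to real analytic ones, including the polynomial kernels they consider (see the end of Appendix B). We do not treat arbitrary feature maps, and neither proof covers the RBF kernel.

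## Appendix A. Consistency and Linearization of $\hat\theta$

Since $Q$ is convex, (C2) implies that $H$ is positive definite and that $\theta_0$ is the only minimizer of $Q$ in $\mathbb R^{q+1}$. The function $b\mapsto Q(0,b)$ is piecewise linear, so $w_0\ne0$. Hence $P(\theta'Z\in\{0,1\})=0$ for $\theta$ near $\theta_0$. Dominated convergence gives $\nabla Q(\theta)=Em_\theta(Z)$ there, and

$$\ell_\theta\to\ell_{\theta_0},\qquad m_\theta\to m_{\theta_0}\qquad\text{in }L^2\text{ as }\theta\to\theta_0. \tag{6}$$

Let $\theta_n$ minimize $Q(\theta)+\lambda_n|w|^2$ over $\Theta$. By compactness, $\theta_n\to\theta_0$. So for large $n$ we have $\nabla Q(\theta_n)=-2\lambda_nJ\theta_n$, and therefore

$$\theta_n-\theta_0=-2\lambda_nH^{-1}J\theta_0+o(\lambda_n). \tag{7}$$

As $n\to\infty$ and $\delta\to0$,

$$\begin{aligned}\nabla Q(\theta_n+\delta)-\nabla Q(\theta_n)&=H\delta+o(|\delta|+n^{-1/2}),\\ d(\theta_n+\delta)-d(\theta_n)&=\dot d\,\delta+o(|\delta|+n^{-1/2}).\end{aligned} \tag{8}$$

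Under the first alternative of (C3), this follows by subtracting two expansions at $\theta_0$. Under the second, it follows from the mean value theorem.

**Theorem 1** *Assume (C1)–(C3). Let $\rho_n$ be the largest distance from $\theta_n$ to a minimizer of $\hat Q_n$ over $\Theta$. For all large $n$ and all $s>0$,*

$$P(\sqrt n\rho_n>s)\le C/s^2. \tag{9}$$

*In particular, $\hat\theta\to\theta_0$ in probability. Moreover,*

$$\sqrt n(\hat\theta-\theta_n)=-H^{-1}\nu_nm_{\theta_0}+o_p(1). \tag{10}$$

**Proof.** Put $A=H^{-1/2}$ and use the coordinates $\theta(t)=\theta_n+At/\sqrt n$. A subgradient of $t\mapsto n\hat Q_n(\theta(t))$ is

$$g_n(t)=\sqrt nA\Big\{\frac1n\sum_im_{\theta(t)}(Z_i)+2\lambda_nJ\theta(t)\Big\}.$$

If $\theta(u)$ is any minimizer and $\theta(t)\in\Theta$, then $g_n(t)'(u-t)\le0$.

Let $e$ range over the coordinate vectors and their negatives. For any $a$ and $s>0$ with all $\theta(a+se)\in\Theta$, we claim that

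$$\max_e|g_n(a+se)-se|_1\le s/2\quad\Longrightarrow\quad|u-a|_\infty\le3s. \tag{11}$$

Indeed, choose $e$ with $e'(u-a)=|u-a|_\infty=:\kappa$ and take $t=a+se$. Then $0\ge g_n(t)'(u-t)\ge s(\kappa-s)-\tfrac s2(\kappa+s)$, so $\kappa\le3s$.

By (8), as $n\to\infty$ and $t/\sqrt n\to0$,

$$g_n(t)=t+A\nu_nm_{\theta(t)}+o(1+|t|), \tag{12}$$

with a nonrandom remainder. We now apply (11) twice.

First take $a=0$. There is a $c>0$ such that, for large $n$ and $1\le s\le c\sqrt n$, each $\theta(se)$ lies in $\Theta$ and the remainder at $t=se$ has $|\cdot|_1$-norm at most $s/4$. By (2) and Chebyshev's inequality, the hypothesis of (11) then fails with probability at most $C/s^2$. This proves (9), since $\rho_n\le\operatorname{diam}\Theta$ and the remaining values of $s$ are covered by enlarging $C$.

Next put $v_n=-A\nu_nm_{\theta_0}=O_p(1)$. By (2), (6) and (12), $g_n(t)=t-v_n+o_p(1)$ for each fixed $t$. Fix $s,M>0$ and a finite $s/4$-net of $\{|v|\le M\}$ in the norm $|\cdot|_1$. With probability tending to one, the $o_p(1)$ term has $|\cdot|_1$-norm at most $s/4$ at all points $a+se$ with $a$ in the net. If also $|v_n|\le M$, then (11) applies at the net point nearest $v_n$ and gives $|u-v_n|_\infty\le4s$. As $s$ and $M$ are arbitrary, $u=v_n+o_p(1)$. Multiplying by $A$ gives (10). ■

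## Appendix B. Limit Distribution of $\hat D$

**Theorem 2** *Under (C1)–(C3),*

$$D_0=d(\theta_n)+o(n^{-1/2})\qquad\text{and}\qquad W=\nu_n\zeta+o_p(1). \tag{13}$$

*Hence $W$ converges in distribution to $N(0,\sigma^2)$, and $\sigma^2=\lim E\eta_1^2$. The expansion $W=n^{-1/2}\sum_i\eta_i+o_p(1)$ holds if and only if $\sqrt n\beta_n\to0$, which is the case whenever $\lambda_n=O(n^{-1/2})$.*

We need two lemmas. The first is a classical estimate from the proof of the local limit theorem (see Feller, 1971, Section XV.5).

**Lemma 1** *Let $V_1,V_2,\dots$ be independent copies of a bounded random vector in $\mathbb R^q$ with a bounded density. For $k\ge2$, the density of $V_1+\dots+V_k$ is at most $Ck^{-q/2}$, with $C$ independent of $k$.*

**Proof.** The characteristic function $\chi$ is square integrable, by Plancherel's theorem. For some $c>0$ it satisfies $|\chi(t)|\le e^{-c\min(|t|^2,1)}$. Near zero this follows from Taylor's formula. Elsewhere it holds because $|\chi|$ is continuous, less than one, and vanishes at infinity. By Fourier inversion, the density of the sum is at most

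$$\int|\chi|^k\le\int e^{-ck|t|^2}dt+e^{-c(k-2)}\int|\chi|^2\le Ck^{-q/2}.\qquad■$$

**Lemma 2** *Under (C1)–(C3), $\nu_n\ell_{\hat\theta}=\nu_n\ell_{\theta_0}+o_p(1)$.*

**Proof.** Put $h_\theta=\ell_\theta-\ell_{\theta_n}$, so that $|h_\theta|\le2$. By (2) and (6), it suffices to show that $\nu_nh_{\hat\theta}=o_p(1)$. Fix $M>0$, let $r=M/\sqrt n$, and define the nonrandom sets

$$B=\{\theta:|\theta-\theta_n|\le r\},\qquad S=\{z:|\theta_n'z|\le r|z|\le1/2\}.$$

Since $P(\theta_0'Z=0)=0$, we have $P(S)\to0$. For $\theta\in B$, the function $h_\theta$ vanishes outside $S\cup\{r|z|>1/2\}$. So, with $R(\theta)=\nu_n(h_\theta I_S)$, every $\theta\in B$ satisfies

$$|\nu_nh_\theta-R(\theta)|\le2n^{-1/2}\sum_i\{I(r|Z_i|>1/2)+P(r|Z|>1/2)\}.$$

The right side has mean $O(n^{-1/2})$ by Chebyshev's inequality. It remains to bound $R(\hat\theta)$.

*First, the fit sees the inputs in $S$ only through a sum.* We have $P(\theta_0'Z<0)>0$, since otherwise $Q(2\theta_0)\le Q(\theta_0)$. Choose a compact set $\Gamma\subset\{\theta_0'z<0\}$ of positive probability, on which the label is constant and the density of $X$ is bounded. For large $n$, we have $B\subset\Theta$, the sets $S$ and $\Gamma$ are disjoint, and $\theta'z\le1$ for all $\theta\in B$ and $z\in S\cup\Gamma$.

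Let the $\sigma$-field $\mathcal F$ record, for each $i$, the label $Y_i$, whether $Z_i$ lies in $S$, in $\Gamma$ or in neither, and in the last case also $X_i$. An observation in $S\cup\Gamma$ has hinge loss $1-bY_i-w'Y_iX_i$ throughout $B$. Thus, on $B$,

$$n\hat Q_n(\theta)=F(\theta)-w'T,\qquad T=\sum_iY_iX_iI(Z_i\in S\cup\Gamma), \tag{14}$$

where the function $F$ is $\mathcal F$-measurable. For $\tau\in\mathbb R^q$, let $\phi(\tau)$ minimize $F(\theta)-w'\tau$ over $B$, with the same rule for ties. Then $\hat\theta=\phi(T)$ whenever $\rho_n\le r$.

*Second, for a fixed $\tau$ the observations in $S$ form a test sample.* Given $\mathcal F$, the function $h=h_{\phi(\tau)}$ is fixed, and the observations in $S_y=S\cap\{Y=y\}$ are independent with law $P(\cdot\mid S_y)$. Let $c_y$ be the mean of $h$ under that law, or zero if $P(S_y)=0$. Then

$$R(\phi(\tau))=\sum_{y=\pm1}\Big[n^{-1/2}\sum_{i:Z_i\in S_y}\{h(Z_i)-c_y\}+c_y\,\nu_nI_{S_y}\Big]. \tag{15}$$

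Each of the two terms in brackets has second moment at most $4P(S)$. For the first, condition on $\mathcal F$. For the second, use $|c_y|\le2$ and (2). Hence $E|R(\phi(\tau))|\le8P(S)^{1/2}$ for every $\tau$.

*Third, the observations in $\Gamma$ let us integrate over $\tau$.* Condition on $\mathcal F$ and on the observations in $S$. This fixes the whole function $\tau\mapsto R(\phi(\tau))$ and the number $N$ of observations in $\Gamma$. It leaves $T$ equal to a constant plus $N$ independent vectors, each distributed as $YX$ given $Z\in\Gamma$. By Lemma 1, the conditional density of $T$ is at most $Cn^{-q/2}$ when $N\ge nP(\Gamma)/2$.

Let $\mathcal E$ be the event that $N\ge nP(\Gamma)/2$ and $|T-ET|\le M\sqrt n$. For $\varepsilon>0$, Fubini's theorem and Markov's inequality give

$$\begin{aligned}P\{|R(\phi(T))|>\varepsilon,\ \mathcal E\}&\le Cn^{-q/2}\int_{|\tau-ET|\le M\sqrt n}P\{|R(\phi(\tau))|>\varepsilon\}\,d\tau\\&\le CM^qP(S)^{1/2}/\varepsilon\ \to\ 0.\end{aligned} \tag{16}$$

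Finally, $P(\mathcal E^c)\le E|X|^2/M^2+o(1)$ by Chebyshev's inequality, and $P(\rho_n>r)\le C/M^2$ by (9). So $\limsup_nP(|\nu_nh_{\hat\theta}|>2\varepsilon)\le C/M^2$, with $C$ independent of $M$. Let $M\to\infty$. ■

**Proof of Theorem 2.** By (8) and (10),

$$\sqrt n\{d(\hat\theta)-d(\theta_n)\}=-\dot dH^{-1}\nu_nm_{\theta_0}+o_p(1). \tag{17}$$

By (8) and the boundedness of $d$, the left side is at most $C(1+\sqrt n\rho_n)$ in absolute value. It is therefore uniformly integrable, by (9). The leading term on the right has mean zero and bounded variance. Taking expectations gives $\sqrt n\{D_0-d(\theta_n)\}\to0$.

Substituting this, (17) and Lemma 2 into (5) gives $W=\nu_n\zeta+o_p(1)$, and the classical central limit theorem applies. By (7),

$$D_0=d(\theta_0)-2\lambda_n\dot dH^{-1}J\theta_0+o(\lambda_n+n^{-1/2}),$$

that is, $\beta_n=o(\lambda_n+n^{-1/2})$. The remaining assertions follow from (4). ■

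The proof extends to kernels as follows. Replace $X$ in the classifier by $\Phi(X)\in\mathbb R^q$, where $X$ has a density, $\Phi$ is real analytic and $E|\Phi(X)|^2<\infty$. Invertibility of $H$ makes $1,\Phi_1,\dots,\Phi_q$ linearly independent. The density was used in two places. The first was to show that level sets of $\theta'Z$ are null when $w\ne0$. This remains true, since $w'\Phi$ is analytic and nonconstant.

The second was (16). By linear independence, the partial derivatives of $\Phi$ at suitable points span $\mathbb R^q$. So $(x_1,\dots,x_q)\mapsto\sum_j\Phi(x_j)$ has rank $q$ somewhere, and hence almost everywhere by analyticity. The sum of a block of $q$ feature vectors from $\Gamma$ therefore has a density. Write it as an equal mixture of a bounded density and another one. Except with probability $o(1)$, at least a quarter of the $\lfloor N/q\rfloor$ blocks come from the bounded component. Applying Lemma 1 to those blocks gives (16) with an added $o(1)$.

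## Appendix C. Limit Distribution of $\hat{\mathcal D}$

**Theorem 3** *Under (C1)–(C3), $\mathcal W=W+o_p(1)$.*

**Proof.** Theorem 1 applies to each training set with the same center $\theta_n$, since changing the penalty by $o(n^{-1/2})$ adds only $o(1)$ to (12). As in (17),

$$d(\hat\theta_{(-k)})-D_0=-\frac1{n-n_k}\sum_{i\notin I_k}\dot dH^{-1}m_{\theta_0}(Z_i)+o_p(n^{-1/2}).$$

We now use the standard device of conditioning on the training set. By (2) and (6),

$$\frac1{n_k}\sum_{i\in I_k}\ell_{\hat\theta_{(-k)}}(Z_i)-d(\hat\theta_{(-k)})=\frac1{n_k}\sum_{i\in I_k}\{\ell_{\theta_0}(Z_i)-d(\theta_0)\}+o_p(n^{-1/2}).$$

Add the two displays and average over $k$. Each index lies in one fold and in $K-1$ training sets, and $n_k\sim n/K$. Hence $\mathcal W=\nu_n\zeta+o_p(1)$. ■

## Appendix D. Validity of Perturbation-Resampling

**Theorem 4** *Under (C1)–(C3), $\sigma>0$ and $\sup_x|P(W^*\le x\mid\text{data})-P(\mathcal W\le x)|\to0$ in probability.*

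**Proof.** The event $\{\theta_0'Z>1\}$ has positive probability, since otherwise $c\mapsto Q(c\theta_0)$ would be affine on $[0,1]$. On this event $\zeta=-d(\theta_0)\ne0$. So $\sigma>0$.

Let $\nu_n$ now act on functions of $(G,Z)$. For the weighted objective, the term $\nu_nm_\theta$ in (12) becomes $\nu_n(Gm_\theta)+2\lambda_nJ\theta\,\nu_nG$. This has bounded second moment, and equals $\nu_n(Gm_{\theta_0})+o_p(1)$ at each fixed $t$. Thus (9), (10) and (17) hold for $\theta^*$, with $Gm_{\theta_0}$ in place of $m_{\theta_0}$.

In Lemma 2, include the weights in $\mathcal F$ and attach $G_i$ to the $i$th summand of $R$ and of $T$. The second moment bounds in (15) double. Let $N$ count the $i$ with $Z_i\in\Gamma$ and $G_i\ge1$, and replace $P(\Gamma)$ by $P(\Gamma)P(G\ge1)>0$. Lemma 1 holds for sums with weights $a_j\ge1$, because Hölder's inequality gives $\int\prod_{j\le k}|\chi(a_jt)|\,dt\le\int|\chi|^k$. Further independent summands cannot increase a density bound. Hence $\nu_n(G\ell_{\theta^*})=\nu_n(G\ell_{\theta_0})+o_p(1)$.

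These facts and (13) give

$$\begin{aligned}n^{-1/2}\sum_iG_i\ell_{\theta^*}(Z_i)-\sqrt n\,d(\theta_n)&=\nu_n(G\zeta)+d(\theta_0)\nu_nG+o_p(1),\\ n^{-1/2}\sum_iG_i\hat D-\sqrt n\,d(\theta_n)&=\nu_n\zeta+d(\theta_0)\nu_nG+o_p(1).\end{aligned}$$

Subtracting, $W^*=n^{-1/2}\sum_i(G_i-1)\zeta(Z_i)+o_p(1)$.

Almost surely, $n^{-1}\sum_i\zeta(Z_i)^2\to\sigma^2$ and $\max_{i\le n}|\zeta(Z_i)|=o(\sqrt n)$. By Lindeberg's theorem, the conditional law of the leading term tends to $N(0,\sigma^2)$. By Markov's inequality, the conditional probability that the remainder exceeds any $\varepsilon>0$ in absolute value tends to zero in probability. Theorems 2 and 3 and the continuity of the limit law complete the proof. ■
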